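\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ut}{\underline{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\LL}{\mathrm{LL}}

\title{Kernel estimation of FBSDEs with random terminal time:\\
a short proof of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. This paper gives a short proof of the limit theorems of
Ji, Yu and Zhu for the local constant and local linear estimators of the generator and
of $Z^2$ in an FBSDE with random terminal time. We show that the local time which
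normalizes the estimators can be replaced by an equivalent random variable that is
exactly independent of the Brownian motion representing their noise. One argument then
covers all four estimators, for bounded and unbounded time spans. The growth conditions
on the coefficients and the assumptions on the local time are not needed. The empirical
likelihood (EL) limits follow as a corollary.

\medskip
\noindent\textbf{Keywords}. Backward stochastic differential equations, Kernel
estimation, Local time, Knight's theorem

\section{Introduction}
The nonlinear backward equations of Pardoux and Peng \cite{PP} represent solutions of
semilinear PDEs along the paths of a diffusion \cite{Peng}. Consider the scalar system
\begin{equation}\label{fbsde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad
dY_t=-f(X_t,Y_t,Z_t)\,dt+Z_t\,dW_t\quad(t<\tau),
\end{equation}
where $\tau$ is infinite or is an exit time of $X$. The associated PDE is elliptic, so
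$f(X_t,Y_t,Z_t)$ and $Z_t^2$ are functions of $X_t$ alone. They can therefore be
estimated by kernel regression from one discretely observed path of $(X,Y)$.

For the coefficients of a diffusion, such estimators were studied by Florens-Zmirou
\cite{FZ}, Bandi and Phillips \cite{BP}, and A\"it-Sahalia and Park \cite{AP}. Ji, Yu
and Zhu \cite{JYZ} treated \eqref{fbsde}. They split each estimator into a bias part, a
martingale part and a remainder, and found the asymptotics of each part. The delicate
point is that the martingale is normalized by the local time of $X$, which is random and
driven by the same noise. The usual remedy is an asymptotic independence argument. In
\cite{JYZ} it rests on six lemmas on kernel sums and integrals, the first taken from
\cite{AP}, on a five-term expansion of the quadratic variation, and on a twelve-term
bound for the covariation with $W$.

We use exact independence instead. The martingale moves only while $X$ is in a small
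window around the estimation point. The local time accumulated by time $T$ is
determined, up to a factor $1+o(1)$, by how long the excursions \emph{outside} that
window last. These two objects are driven by orthogonal martingales, so Knight's theorem
separates them for each fixed bandwidth. No covariation has to be estimated, and the
local time needs neither a deterministic rate nor a limit law. The rest follows from two
facts: the local time is nearly constant across the window, and $X$ moves very little
between observations.

The ingredients are classical. Splitting a path into independent parts above and below
a level, and recovering the local time from their durations, goes back to Williams'
approach to the arcsine law \cite{Wil}; see \cite[Section 6.3]{KS} and, for diffusions,
\cite{PY}. Our step is to widen the level to a window and to place the noise of the
estimator in the gap. Replacing a random index by an equivalent one is Anscombe's device
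\cite{Ans}. A large-time estimate close to Lemma \ref{flat} was obtained by Loukianova
and Loukianov \cite[Lemma 2.4]{LoLo} from an entropy inequality. The estimators and
their decomposition are those of \cite{JYZ}, but no result of \cite{AP,JYZ,LoLo} is
used.

Section 2 fixes the model and recalls three textbook results. Section 3 states the limit
theorems, and Section 4 their consequence for EL. Section 5 contains the proofs.

\section{Model setup and preliminaries}
\subsection{The two models}
Let $b,\sigma$ be Lipschitz and twice continuously differentiable. Let $X$ start at
$x_0$ and take values in an open interval $\mathcal D$ on which $\sigma\neq0$. Let
$\tau$ be the exit time from an open interval $G\subseteq\mathcal D$ containing $x_0$.
The infinite horizon model is the case $G=\mathcal D$, $\tau=\infty$. As in \cite{JYZ},
the elliptic PDE is assumed to have a $C^2$ solution $u$ with
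$Y_t=u(X_{t\wedge\tau})$. Thus
\[
dY_t=\tilde f(X_t)\,dt+Z_t\,dW_t,\qquad Z_t=\tilde Z(X_t),
\]
where $\tilde Z=u'\sigma$ is $C^1$ and $\tilde f=-f(\cdot,u,\tilde Z)$ is continuous.
For $t\ge\tau$ we read $\tilde f(X_t)$ and $\tilde Z(X_t)$ as $0$. The process $X$
itself is not stopped.

Fix $x\in G$. Let $S$ be a scale function of $X$ with $S(x)=0$, and let
$s=2/(S'\sigma^2)$. Then $U=S(X)$ satisfies $dU_t=\bar\sigma(U_t)\,dW_t$, where
$\bar\sigma=(S'\sigma)\circ S^{-1}$. Write $L_t^a$ for the semimartingale local time of
$U$. The occupation density of $X$ is the jointly continuous process
\begin{equation}\label{occ}
\ell(t,y)=\tfrac12 s(y)L_t^{S(y)},\qquad
\int_0^t g(X_{t'})\,dt'=\int g(y)\ell(t,y)\,dy .
\end{equation}

\subsection{Three classical results}
Besides elementary stochastic calculus we use the following, quoted from \cite{RY}.

\smallskip\noindent
\emph{Knight's theorem} (V.1.9--1.10). Let $Q^1,\dots,Q^d$ be continuous local
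martingales starting at $0$, with $[Q^i,Q^k]=0$ for $i\ne k$. On a possibly enlarged
space there are independent standard Brownian motions $\beta^i$ with
$Q^i_t=\beta^i([Q^i]_t)$.

\smallskip\noindent
\emph{Skorokhod's lemma} (VI.2.1). Let $y,\Gamma$ be continuous, with $\Gamma(0)=0$ and
$y+\Gamma\ge0$. If $\Gamma$ is nondecreasing and increases only when $y+\Gamma=0$, then
$\Gamma(t)=\max_{t'\le t}(-y(t'))^+$.

\smallskip\noindent
\emph{The Ray--Knight theorem} (XI.2.3). Stop a standard Brownian motion when its local
time at $0$ first exceeds $r$. Its local time at level $a\ge0$ is then, as a process in
$a$, a squared Bessel process of dimension $0$ started at $r$. We need only that this is
a martingale with mean $r$ and variance $4ra$.

\section{Nonparametric estimation of the coefficients}
The pair $(X,Y)$ is observed at the times $i\Delta$, $0\le i\le n$, and $T=n\Delta$. Put
$\ut=\Delta\lfloor t/\Delta\rfloor$. We treat the generator ($j=1$) and $\tilde Z^2$
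($j=2$) together, with the notation
\[
\begin{array}{c|ccccc}
 & m & \nu & v & H_t & e_t\\ \hline
\rule{0pt}{2.6ex} j=1 & \tilde f & 1 & \tilde Z(x) & Z_t & m(X_t)-m(X_{\ut})\\
j=2 & \tilde Z^2 & \Delta & \sqrt2\,\tilde Z^2(x) & 2(Y_t-Y_{\ut})Z_t &
m(X_t)-m(X_{\ut})+2(Y_t-Y_{\ut})\tilde f(X_t)
\end{array}
\]
Within each sampling interval, It\^o's formula reads
\begin{equation}\label{ito}
d(Y_t-Y_{\ut})^j=\big(m(X_{\ut})+e_t\big)\,dt+H_t\,dW_t .
\end{equation}
For a function $\varphi$, define the weights
$\varphi_t=h^{-1}\varphi\big((X_{\ut}-x)/h\big)\one_{\{\ut<\tau\}}$ and the sums
\[
D(\varphi)=\Delta\sum_{i=0}^{n-1}\varphi_{i\Delta}=\int_0^T\varphi_t\,dt,\qquad
N(\varphi)=\sum_{i=0}^{n-1}\varphi_{i\Delta}\,(Y_{(i+1)\Delta}-Y_{i\Delta})^j .
\]
By \eqref{ito}, $N=m(x)D+B+M+R$, where
\[
B(\varphi)=\int_0^T\varphi_t\big(m(X_{\ut})-m(x)\big)dt,\quad
M(\varphi)=\int_0^T\varphi_tH_t\,dW_t,\quad
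R(\varphi)=\int_0^T\varphi_te_t\,dt .
\]

\subsection{Locally constant estimators}
The locally constant estimator of $m(x)$ is
$\hat m_{\NW}=N(K)/D(K)=\hat m_{p,\NW}+\hat m_{q,\NW}+\hat m_{r,\NW}$, where
\begin{equation}\label{dec}
\hat m_{p,\NW}=m(x)+\frac{B(K)}{D(K)},\qquad
\hat m_{q,\NW}=\frac{M(K)}{D(K)},\qquad
\hat m_{r,\NW}=\frac{R(K)}{D(K)} .
\end{equation}

\begin{assumption}\label{A1}
$K$ is Lipschitz with compact support, $\int K=1$ and $\int zK(z)\,dz=0$. We write
$l(K_1)=\int z^2K(z)\,dz$ and $l(K_2)=\int K^2$.
\end{assumption}

\begin{assumption}\label{A2}
$X$ is recurrent, that is, $S(\mathcal D)=\mathbb R$. The function $m$ is Lipschitz near
$x$ and differentiable at $x$ (this is automatic for $j=2$).
\end{assumption}

\begin{assumption}\label{A3}
$h\to0$, $\Delta\to0$, $\Delta\log n=o(h^4)$, and $T\ge T_0$ for some fixed $T_0>0$.
\end{assumption}

Limits are taken along an arbitrary sequence $(T,\Delta,h)$ satisfying Assumption
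\ref{A3}, so they are uniform in $T$. Write $T'=T\wedge\tau$ and $\ell=\ell(T',x)$.
Since the path must visit $x$ for $m(x)$ to be estimated, limits in probability and in
law are understood conditionally on $\{\ell>0\}$. The probability of this event is
bounded away from zero because $\sigma\ne0$. It tends to one, and the conditioning can
be ignored, if $x_0=x$ or if $\tau=\infty$ and $T\to\infty$.

\begin{theorem}\label{thmNW}
Let Assumptions \ref{A1}--\ref{A3} hold. For $j=1,2$,
\[
\hat m_{p,\NW}=m(x)+o_p(h),\qquad
\Big(\frac{h\ell}{\nu}\Big)^{1/2}\hat m_{q,\NW}\Rightarrow l(K_2)^{1/2}\,v\,\mathbb N,
\qquad \hat m_{r,\NW}=o_p(h^2),
\]
where $\mathbb N$ is standard normal.
\end{theorem}

\subsection{Locally linear estimators}
Let $K_1(z)=zK(z)$, $K_2(z)=z^2K(z)$ and $\kappa=D(K_1)/D(K_2)$. The locally linear
estimator is
\[
\hat m_{\LL}=\frac{N(K)-\kappa N(K_1)}{D(K)-\kappa D(K_1)} .
\]
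Its parts $\hat m_{p,\LL},\hat m_{q,\LL},\hat m_{r,\LL}$ are given by \eqref{dec} with
$F(K)-\kappa F(K_1)$ in place of $F(K)$, for $F=B,M,R,D$.

\begin{theorem}\label{thmLL}
Let Assumptions \ref{A1}--\ref{A3} hold and let $l(K_1)\ne0$. The conclusions of Theorem
\ref{thmNW} hold with $\LL$ in place of $\NW$.
\end{theorem}

\begin{remark}
These results contain Theorems 3.5, 3.6 ($j=1$) and 3.9, 3.10 ($j=2$) of \cite{JYZ}.

(i) The bias is written there as $Ch^2+o_p(h)+O_p(h^{1/2}\ell^{-1/2})$ with a specified
constant $C$. Our bound $o_p(h)$ implies this for every $C$, and shows that the last
term can be dropped.

(ii) The hypotheses there include $\Delta=o(h^{16})$ and $\log n=o(\Delta^{-1/4})$, which
give $\Delta\log n=o(h^{12})$. They also require a locally bounded $m'$. The growth
conditions along the path and the conditions on $\ell$ are not used here.

(iii) We have made three implicit provisos explicit. The statements in \cite{JYZ} involve
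$\ell^{-1/2}$ and so presuppose $\ell>0$. Assumption 3.3(i) there then gives
$1/\ell=O_p(1)$, which keeps $T$ away from $0$. The locally linear proof there divides by
$l(K_1)$, which is positive whenever $K\ge0$.
\end{remark}

\section{Empirical likelihood point-wise confidence intervals}
Let $g_i(\theta)=K_{i\Delta}\big((Y_{(i+1)\Delta}-Y_{i\Delta})^j-\theta\Delta\big)$ for
$0\le i<n$, where $K_{i\Delta}$ is the weight defined in Section 3, and let
\[
l_{\mathrm{EL}}(\theta)=-2\log\max\Big\{\prod np_i:\ p_i\ge0,\ \sum p_i=1,\
\sum p_ig_i(\theta)=0\Big\}.
\]

\begin{corollary}\label{EL}
Let Assumptions \ref{A1}--\ref{A3} hold, with $\tilde Z(x)\ne0$,
$\Delta(\log n)^2=o(h)$ and $h^3\ell/\nu=O_p(1)$. For each $c\in\mathbb R$,
\[
l_{\mathrm{EL}}\Big(m(x)+c\sqrt{\nu/(h\ell)}\Big)\Rightarrow
\chi^2\Big(1,\frac{c^2}{l(K_2)v^2}\Big),
\]
where the second argument is the noncentrality parameter.
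\end{corollary}

\begin{remark}
The case $c=0$ justifies the EL intervals of \cite[Theorems 4.1 and 4.3]{JYZ}, whose
hypotheses imply our rate conditions. For $j=2$ the local alternative printed there lacks
the factor $\Delta^{1/2}$ in the shift and the factor $2$ in the variance. Corollary
\ref{EL} is the corrected form.
\end{remark}

\section{Proofs}
After rescaling $K$ and $h$, we may assume that $K$ vanishes outside $[-1,1]$. The
\emph{window} is $I=[x-2h,x+2h]$, which lies in $G$ for small $h$. Constants $C$ do not
depend on $(T,\Delta,h)$. We prove three lemmas and then the theorems.

\begin{lemma}\label{flat}
Almost surely, for every $r>0$,
\[
\lim_{h\to0}\ \sup_{t:\,\ell(t,x)\ge r}\ \max_{y\in I}
\Big|\frac{\ell(t,y)}{\ell(t,x)}-1\Big|=0 .
\]
\end{lemma}

\begin{proof}
Let $\zeta<\infty$ be the hitting time of $x$. By continuity,
$\max_I\ell(\zeta,\cdot)\to\ell(\zeta,x)=0$, so by the strong Markov property we may
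assume $x_0=x$. By \eqref{occ} it suffices to treat the local times of $U$, which is a
time-changed standard Brownian motion with $[U]_\infty=\infty$.

Fix $\varepsilon\in(0,1)$. For $k\ge0$ put $r_k=\varepsilon(1+\varepsilon)^k$ and
$t_k=\inf\{t:L_t^0>r_k\}$. The Ray--Knight theorem and Doob's inequality give
\[
\sum_{k\ge0}P\Big(\max_{|a|\le\alpha}|L^a_{t_k}-r_k|>\varepsilon r_k\Big)
\le\sum_{k\ge0}\frac{8\alpha}{\varepsilon^2r_k}\longrightarrow0\qquad(\alpha\to0).
\]
So almost surely there is an $\alpha>0$ for which none of these events occurs. If
$L^0_t>\varepsilon$, then $t_k\le t\le t_{k+1}$ for some $k$, and monotonicity in $t$
gives
\[
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{L^a_t}{L^0_t}\le(1+\varepsilon)^2
\qquad(|a|\le\alpha).
\]
Let $\varepsilon\to0$ along a sequence.
\end{proof}

All our limits can be checked along subsequences, so we assume from now on that
$T\to T_\infty\in[T_0,\infty]$. Let $E=\{\zeta<T_\infty\wedge\tau\}$. We have
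$\ell(t,x)>0$ exactly when $t>\zeta$. Also $\zeta\ne T_\infty\wedge\tau$ almost surely,
since $x\in G$ and $X_t$ has a density for $t>0$ \cite[Section 4.11]{IM}. Hence, almost
surely,
\begin{equation}\label{dich}
\begin{aligned}
&\text{on }E:&&\liminf\ell>0\quad\text{and}\quad
\max_{y\in I}|\ell(T',y)/\ell-1|\to0;\\
&\text{off }E:&&\ell(T',\cdot)\text{ eventually vanishes on }I.
\end{aligned}
\end{equation}
In particular, conditioning on $\{\ell>0\}$ is asymptotically the same as conditioning on
$E$, and $1/\ell=O_p(1)$. The next lemma is the main step.

\begin{lemma}\label{clt}
For each $(T,\Delta,h)$, let $Q=\int\xi\,dW$ be a continuous local martingale. Suppose
that, with probability tending to one, $\xi_t=0$ for all $t<T$ with $X_t\notin I$. If
$[Q]_T/\ell\pto c^2$ for a constant $c\ge0$, then $Q_T/\sqrt\ell\Rightarrow c\,\mathbb N$.
\end{lemma}

\begin{proof}
Replace $\xi$ by $\xi\one_I(X)$. This changes $Q_T$ and $[Q]_T$ only on an event of
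vanishing probability. Now $Q$,
\[
Q^+=\int\one_{\{X>x+2h\}}\,dU\qquad\text{and}\qquad Q^-=\int\one_{\{X<x-2h\}}\,dU
\]
are pairwise orthogonal. Let $\beta,\beta^+,\beta^-$ be the independent Brownian motions
given by Knight's theorem. We construct from $\beta^\pm$ a variable equivalent to $\ell$.

Let $t^\pm(r)=\inf\{t:\ell(t,x\pm2h)>r\}$. Let $\eta^+(r)$ be the time that $X$ spends
above $I$ during $[0,t^+(r)]$, except that $\eta^+(r)=\infty$ if $X$ reaches the upper end
of $G$ in this period. Define $\eta^-(r)$ symmetrically.

\emph{The process $\eta^\pm$ is a function of $\beta^\pm$.} With $a=S(x+2h)$, Tanaka's
formula gives $U_t\vee a=U_0\vee a+\beta^+([Q^+]_t)+\frac12L^a_t$. By Skorokhod's lemma,
$\frac12L_t^a=\Gamma([Q^+]_t)$ and $U_t\vee a=\rho([Q^+]_t)$, where
\[
\Gamma(z)=\max_{z'\le z}\big(a-(U_0\vee a)-\beta^+(z')\big)^+,\qquad
\rho=(U_0\vee a)+\beta^++\Gamma .
\]
So the value of $[Q^+]$ at time $t^+(r)$ is $z_r=\inf\{z:s(x+2h)\Gamma(z)>r\}$. Since
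$d[Q^+]_t=\one_{\{U_t>a\}}\bar\sigma^2(U_t)\,dt$, we get
$\eta^+(r)=\int_0^{z_r}\bar\sigma(\rho(z))^{-2}dz$ if $\rho$ stays in $S(G)$ on
$[0,z_r]$, and $\eta^+(r)=\infty$ otherwise. The same argument applies to $\eta^-$.
Consequently
\[
\Lambda=\sup\{r\ge0:\ \eta^+(r)+\eta^-(r)+4hr\le T\}\qquad(\sup\emptyset=0)
\]
is independent of $\beta$.

\emph{The variable $\Lambda$ satisfies}
\begin{equation}\label{sand}
\min_I\ell(T',\cdot)\le\Lambda\le\max_I\ell(T',\cdot).
\end{equation}
Indeed, $T'=A^++A^-+\int_I\ell(T',y)\,dy$, where $A^\pm$ are the times spent above and
below $I$ up to $T'$. If $r$ is less than the minimum, then $t^\pm(r)<T'$ and
$\eta^\pm(r)\le A^\pm$, so the sum defining $\Lambda$ is at most $T'\le T$. If $r$ exceeds
the maximum, then $t^\pm(r)\ge T'$ and $\eta^\pm(r)\ge A^\pm$, so the sum exceeds $T'$.
It then exceeds $T$, because either $T'=T$, or $T'=\tau$ and one of $\eta^\pm(r)$ is
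infinite. This proves \eqref{sand}.

By \eqref{dich} and \eqref{sand}, almost surely $\one_{\{\Lambda>0\}}\to\one_E$, and
$\Lambda/\ell\to1$ on $E$. We may therefore condition on $\{\Lambda>0\}$. By independence
and scaling, $\hat\beta(z)=\Lambda^{-1/2}\beta(\Lambda z)$ is then a standard Brownian
motion. Since $[Q]_T/\Lambda\pto c^2$, continuity of Brownian paths gives
\[
Q_T/\sqrt\Lambda=\hat\beta\big([Q]_T/\Lambda\big)=\hat\beta(c^2)+o_p(1).\qedhere
\]
\end{proof}

By Assumption \ref{A3} we can choose $\delta$ with $\sqrt{\Delta\log n}=o(\delta)$ and
$\delta=o(h^2)$. Below, $\varphi$ is any Lipschitz function vanishing outside $[-1,1]$.

\begin{lemma}\label{mesh}
With probability tending to one, every $t<T$ with $\varphi_t\ne0$ satisfies
\begin{equation}\label{good}
t<\tau,\qquad X_t\in I,\qquad |Y_t-Y_{\ut}|+|e_t|\le C\delta .
\end{equation}
Moreover, $D(\varphi)/\ell\pto\int\varphi$.
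\end{lemma}

\begin{proof}
The process $\bar X=\int\one_I(X)\,dX$ has uniformly bounded coefficients. By the
exponential martingale inequality, its oscillation on every sampling interval is at most
$\delta$, except on an event of probability at most $2ne^{-\delta^2/(C\Delta)}\to0$.
Discard that event.

Suppose that $X$ visits $[x-h,x+h]$ during a sampling interval. While $X$ stays in $I$ it
has the same increments as $\bar X$, and $\delta<h$. So $X$ cannot reach $\partial I$ in
that interval, either before or after the visit. Its oscillation there is thus at most
$\delta$, and the interval does not contain $\tau$. This gives \eqref{good}, since near
$x$ the functions $u,m$ are Lipschitz and $\tilde f$ is bounded. It also gives
\[
\Big|\varphi_t-\frac1h\varphi\Big(\frac{X_t-x}{h}\Big)\one_{\{t<\tau\}}\Big|
\le\frac{C\delta}{h^2}\one_I(X_t)\one_{\{t<\tau\}}\qquad(t<T).
\]
Integrating and using \eqref{occ},
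\[
\Big|D(\varphi)-\int\varphi(z)\ell(T',x+hz)\,dz\Big|
\le\frac{C\delta}{h}\max_I\ell(T',\cdot).
\]
Now apply \eqref{dich}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmNW} and \ref{thmLL}]
It suffices to prove that, for every $\varphi$,
\begin{equation}\label{three}
\frac{B(\varphi)}{h\ell}\pto m'(x)\int z\varphi(z)\,dz,\qquad
\frac{R(\varphi)}{h^2\ell}\pto0,\qquad
\sqrt{\frac{h}{\nu\ell}}\,M(\varphi)\Rightarrow
v\Big(\int\varphi^2\Big)^{1/2}\mathbb N .
\end{equation}
Indeed, Theorem \ref{thmNW} is the case $\varphi=K$, because $D(K)/\ell\pto1$. In Theorem
\ref{thmLL}, Lemma \ref{mesh} gives $\kappa\pto\int K_1/\int K_2=0$, so the additional
terms are negligible by the case $\varphi=K_1$.

The pathwise bounds below are made on the event of Lemma \ref{mesh}. Differentiability of
$m$ at $x$ and \eqref{good} give
\[
B(\varphi)=hm'(x)D(z\varphi)+o(h)D(|\varphi|),\qquad
|R(\varphi)|\le C\delta D(|\varphi|).
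\]
The first two limits in \eqref{three} follow from Lemma \ref{mesh}.

For the third, put $Q=\sqrt{h/\nu}\int\varphi_tH_t\,dW_t$ and $\psi=\varphi^2$, so that
$[Q]_T=\nu^{-1}\int_0^T\psi_tH_t^2\,dt$. By Lemma \ref{clt} we need only show that
$[Q]_T/\ell\pto v^2\int\psi$. For $j=1$ this is immediate, as
$[Q]_T=(\tilde Z^2(x)+O(h))D(\psi)$. For $j=2$,
\[
[Q]_T=4\big(\tilde Z^2(x)+O(h)\big)V,\qquad
V=\frac1\Delta\int_0^T\psi_t(Y_t-Y_{\ut})^2dt .
\]
Let $w_t=1-(t-\ut)/\Delta$. The product $w_t(Y_t-Y_{\ut})^2$ vanishes at both ends of each
sampling interval, so integration by parts and \eqref{ito} give
\[
V=\int_0^T\psi_tw_t\big(m(X_{\ut})+e_t\big)dt+\int_0^T\psi_tw_tH_t\,dW_t .
\]
Since $w$ has average $\frac12$ on each interval, the first integral is
$\frac12(\tilde Z^2(x)+O(h))D(\psi)$. The second has quadratic variation at most
$C\delta^2h^{-1}D(\psi^2)=o_p(\ell)$. By Lemma \ref{clt} with $c=0$ it is
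$o_p(\sqrt\ell)$, hence $o_p(\ell)$. Therefore
$[Q]_T/\ell\pto2\tilde Z^4(x)\int\psi=v^2\int\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{EL}]
We follow Owen's quadratic approximation \cite{Owen}. The extra rate condition lets us
choose $\delta$ so that also $\delta^j=o(\sqrt{\nu h})$. Put
$\theta=m(x)+c\sqrt{\nu/(h\ell)}$, $\omega^2=l(K_2)v^2$ and
$\gamma_i=\sqrt{h/(\nu\ell)}\,g_i(\theta)$. Theorem \ref{thmNW} and $h^3\ell/\nu=O_p(1)$
give
\[
\sum\gamma_i=\frac{D(K)}{\ell}\sqrt{\frac{h\ell}{\nu}}\,(\hat m_{\NW}-\theta)
\Rightarrow\omega\mathbb N-c .
\]
Take $Q$ as above with $\varphi=K$. By \eqref{ito} and \eqref{good}, with probability
tending to one,
\[
\gamma_i=\frac{Q_{(i+1)\Delta}-Q_{i\Delta}}{\sqrt\ell}+\varepsilon_i,\qquad
\sum\varepsilon_i^2\le C\frac{\Delta D(K^2)}{\nu\ell}\Big(h^2+\frac{\nu}{h\ell}\Big)=o_p(1),
\]
and $Q$ oscillates by at most $C\delta^j/\sqrt{\nu h}\to0$ on each sampling interval. Hence
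\[
\sum(Q_{(i+1)\Delta}-Q_{i\Delta})^2-[Q]_T=2\int_0^T(Q_t-Q_{\ut})\,dQ_t=o_p(\ell),
\]
again by Lemma \ref{clt} with limit zero. It follows that $\max|\gamma_i|\pto0$ and
$\sum\gamma_i^2\pto\omega^2>0$.

By Lagrange duality, $l_{\mathrm{EL}}(\theta)$ is the supremum over $\lambda$ of
$2\sum\log(1+\lambda\gamma_i)$. This function is concave and equals
$2\lambda\sum\gamma_i-\lambda^2\omega^2+o_p(1)$ uniformly on compact sets. As
$\sum\gamma_i=O_p(1)$, its supremum is $(\sum\gamma_i)^2/\omega^2+o_p(1)$, which has the
stated limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} Y. A\"it-Sahalia and J. Y. Park, Bandwidth selection and asymptotic
properties of local nonparametric estimators in possibly nonstationary continuous-time
models, \emph{J. Econometrics} 192 (2016), 119--138.
\bibitem{Ans} F. J. Anscombe, Large-sample theory of sequential estimation,
\emph{Proc. Cambridge Philos. Soc.} 48 (1952), 600--607.
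\bibitem{BP} F. M. Bandi and P. C. B. Phillips, Fully nonparametric estimation of scalar
diffusion models, \emph{Econometrica} 71 (2003), 241--283.
\bibitem{FZ} D. Florens-Zmirou, On estimating the diffusion coefficient from discrete
observations, \emph{J. Appl. Probab.} 30 (1993), 790--804.
\bibitem{IM} K. It\^o and H. P. McKean, \emph{Diffusion Processes and Their Sample Paths},
Springer, 1965.
\bibitem{JYZ} S. Ji, C. Yu and L. Zhu, Nonparametric estimation of FBSDEs with random
terminal time, arXiv:2405.13266, 2024.
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus},
2nd ed., Springer, 1991.
\bibitem{LoLo} D. Loukianova and O. Loukianov, Uniform deterministic equivalent of additive
functionals and non-parametric drift estimation for one-dimensional recurrent diffusions,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 771--786.
\bibitem{Owen} A. B. Owen, Empirical likelihood ratio confidence regions,
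\emph{Ann. Statist.} 18 (1990), 90--120.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
\bibitem{Peng} S. Peng, Probabilistic interpretation for systems of quasilinear parabolic
partial differential equations, \emph{Stochastics Stochastics Rep.} 37 (1991), 61--74.
\bibitem{PY} J. Pitman and M. Yor, Hitting, occupation and inverse local times of
one-dimensional diffusions: martingale and excursion approaches, \emph{Bernoulli} 9
(2003), 1--24.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion},
3rd ed., Springer, 1999.
\bibitem{Wil} D. Williams, Markov properties of Brownian local time,
\emph{Bull. Amer. Math. Soc.} 75 (1969), 1035--1036.
\end{thebibliography}

\end{document}
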